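# Limits of Key Reuse in Hierarchical Secure Aggregation When the Server Colludes with Users and Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), a server learns the sum of the inputs of $K$ users through a layer of $K$ relays. Zhang et al. showed that if each user is attached to $B$ cyclically consecutive relays, one key can be reused on all $B$ links, so the key needs only a $1/B$ fraction of the input length. They left the effect of collusion open. We let the server collude with any $S$ relays and any $T\le K-B-1$ users, and we let any single relay collude with $T$ users.

For every $B\ge2$, we find in closed form the minimum individual key rate at the optimal communication rates. For $S=0$ it stays at $1/B$ up to $T=B-1$, grows by $1/B$ with each further colluder, and equals $1$ from $T=2B-2$ on. If $K\ge S+B+BT/(B-1)$, we also determine the source key rate at these communication rates, exactly when $T\le B-1$ or $S\ge B-1$ and within a factor $4/3$ otherwise. For $S=0$ and $T\le B-1$ we obtain the entire rate region.

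We then give the exact individual key rate, at optimal communication, of every $B$-regular association with $K\ge 6T+2(S+1)B$. For $S=0$ and $B\ge3$, associations of large girth admit keys shorter than the input for all $T<B(B-1)$, and no $B$-regular association does so beyond this point. The schemes are linear and rest on the GM-MDS theorem. The converses hold for arbitrary schemes.

## I. Introduction

### A. Secure Aggregation in Federated Learning

In federated learning [2], users train a shared model on their own data and a server repeatedly adds their updates. An individual update can reveal the data behind it. Secure aggregation [3] therefore masks the updates so that only their sum is disclosed. The server may operate some of the participants itself, so resistance to collusion is a standard requirement.

### B. Information-Theoretic Secure Aggregation

The information-theoretic formulation [4], [5] asks for perfect security and measures both communication and key size. In a star network, each of the $K$ users needs a key as long as its input, and the keys together must contain $K-1$ input lengths of randomness [5]. Collusion with users does not change these values.

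### C. Secure Aggregation in Hierarchical Networks

HSA [6] places relays, which must learn nothing, between the users and the server. Zhang, Li, Wan, Sun, Ji and Caire [1] studied $K$ users and $K$ relays on a cycle, with each user attached to $B\le K-1$ consecutive relays. They proved that the optimal user upload, relay upload, individual key and source key rates are
$$R_X=1,\qquad R_Y=1/B,\qquad R_Z=1/B,\qquad R_{Z_\Sigma}=\max\{1,K/B-1\}.$$
A key can thus be much shorter than the input it protects, because the same key masks all $B$ messages of a user.

This result assumes that nobody colludes. The conclusion of [1] asks how the key rates change when users collude with relays or with the server, and when relays collude with the server.

We answer this question for the individual key rate at optimal communication, provided at least $B+1$ users are honest. The answer is governed by one obstruction. Colluders can remove their own contributions from the messages they observe. Some of these messages then depend on only a few honest users, whose keys must mask all of them. We show that keys large enough to pass this counting test are sufficient.

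### D. Summary of Contributions

Throughout, $B\ge2$ and $T\le K-B-1$.

- For cyclic association and all $S$ and $T$, we determine the minimum individual key rate at optimal communication (Theorem 1).
- For $K\ge S+B+BT/(B-1)$, we determine the corresponding source key rate if $T\le B-1$ or $S\ge B-1$, and bound it within a factor $4/3$ otherwise (Theorem 2). In two parameter ranges we characterize the whole four-dimensional rate region (Theorem 3).
- For every $B$-regular association with $K\ge6T+2(S+1)B$, we express the individual key rate at optimal communication as a combinatorial density (Theorem 4). If $S+\lfloor T/(B-1)\rfloor\ge2$, associations of large girth minimize it (Theorem 5).

### E. Related Work

Key rates under user collusion have been studied for networks in which each user has one relay [6], [10], [11]. Keys cannot be reused across links there.

The closest work after [1] is by Xu, Han, Wan and Ge [7], who allow colluding relays and users in regular networks but trust the server. They attain optimal communication with full-length keys. They also prove the bound $R_Z\ge\min\{S/B,1\}$ against $S$ relays, give a source key bound, and meet their bounds in certain cyclic networks. The term $\min\{S,B\}$ in our formula corresponds to their bound. The dependence on $T$ in our formula comes from the server's view.

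Egger et al. [8] consider coalitions of the server, base stations and users, with locally generated keys and communication between base stations. They bound the communication cost. Lu et al. [9] find the communication rates of a fully connected network whose relays can talk to each other.

We borrow several tools. The input code is a Reed–Solomon form of the gradient code of Ye and Abbe [12], which [1] also uses. Cyclic MDS codes appear in gradient coding in [13]. The GM-MDS theorem was conjectured by Dau, Song and Yuen [14] and proved by Lovett [15] and by Yildiz and Hassibi [16]. The tight-set argument in Section V-C is due to Edmonds [17]. Isolating a user by corrupting its neighbors is a familiar attack on aggregation over sparse graphs [18].

*Paper Organization.* Section II defines the problem, Section III states the results, and Section IV gives examples. Sections V and VI contain the scheme and the converse. Section VII treats the choice of association, and Section VIII concludes.

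*Notation Convention.* We write $[a:b]=\{a,\dots,b\}$, $x^+=\max\{x,0\}$ and $Z_{\mathcal A}=\{Z_k\}_{k\in\mathcal A}$. Users and relays are indexed by $[0:K-1]$, read modulo $K$. An *arc* is a set of cyclically consecutive indices. Entropies are in $q$-ary units.

## II. Problem Description

User $k$ is attached to a set $\mathcal B_k$ of relays, and Relay $i$ serves a set $\mathcal U_i$ of users. The association is *$B$-regular* if all these sets have size $B$. It is *cyclic* if
$$\mathcal B_k=[k:k+B-1],\qquad \mathcal U_i=[i-B+1:i].$$
We put $\mathcal B_{\mathcal A}=\bigcup_{k\in\mathcal A}\mathcal B_k$.

The inputs $W=(W_0,\dots,W_{K-1})$ are independent and uniform on $\mathbb F_q^L$. The field is fixed and arbitrary, and the scheme may choose $L$. The individual keys $Z_k$ are functions of a source key $Z_\Sigma$ that is independent of $W$.

User $k$ sends a function $X_{k,i}$ of $(W_k,Z_k)$ to each relay $i\in\mathcal B_k$. Relay $i$ sends a function $Y_i$ of its received messages to the server. The server must recover $W_\Sigma=\sum_kW_k$ without error.

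*Security model.* We assume throughout that
$$B\ge2,\qquad 0\le S\le K,\qquad 0\le T\le K-B-1. \tag{1}$$
For $T=0$, the last condition is the range $B\le K-1$ of [1]. A *coalition* $(\mathcal S,\mathcal T)$ consists of at most $S$ relays and at most $T$ users. Let $\mathcal H$ be the set of the remaining, honest users, and let $C_{\mathcal T}=(W_{\mathcal T},Z_{\mathcal T})$. The *view* of the server together with $\mathcal S$ is the list of messages
$$V_{\mathcal S}=\big(\{Y_i\}_{i\notin\mathcal S},\ \{X_{k,i}\}_{i\in\mathcal S,\,k\in\mathcal U_i}\big).$$
For every coalition and every relay $i$, we require
$$\text{[Server security]}\qquad I(V_{\mathcal S};W\mid W_\Sigma,C_{\mathcal T})=0, \tag{2}$$
$$\text{[Relay security]}\qquad I(\{X_{k,i}\}_{k\in\mathcal U_i};W\mid C_{\mathcal T})=0. \tag{3}$$
The model of [1] is the case $S=T=0$.

*Performance metrics.* The rates $R_X,R_Y,R_Z,R_{Z_\Sigma}$ are the following lengths divided by $L$: the largest total upload of a user, the longest relay message, the longest individual key, and the source key. The region $\mathcal R^*$ is the closure of the set of achievable tuples.

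Every scheme has $R_X\ge1$ and $R_Y\ge1/B$ by Lemma 3 below. We call the pair $(1,1/B)$ *optimal communication*. Let $R_Z^\circ$ and $R_{Z_\Sigma}^\circ$ be the smallest key rates among the points of $\mathcal R^*$ with optimal communication.

**Remark 1 (Symmetrization).** For cyclic association, one can run the $K$ rotations of a scheme on separate input blocks with independent keys. This increases no rate and makes all joint entropies invariant under rotation. It also equalizes the relay loads, so defining $R_Y$ by the average load, as [1] does, gives the same region.

*Exposed messages.* Fix $\mathcal S$. User $k$ *touches* exactly $B$ messages of the view: $Y_i$ for $i\in\mathcal B_k\setminus\mathcal S$, and $X_{k,i}$ for $i\in\mathcal B_k\cap\mathcal S$. The number of messages touched by a set $\mathcal A$ of users is
$$v(\mathcal A)=|\mathcal B_{\mathcal A}\setminus\mathcal S|+\sum_{k\in\mathcal A}|\mathcal B_k\cap\mathcal S|. \tag{4}$$
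For a coalition, $v(\mathcal H)\le K+S(B-1)$.

A set $\mathcal A\subseteq\mathcal H$ *exposes* a message of the view if it touches that message and no other honest user does. The number of exposed messages is
$$e(\mathcal A)=v(\mathcal H)-v(\mathcal H\setminus\mathcal A).$$

## III. Main Results

All results assume (1). Put $z=B$ if $S\ge B$. For $S\le B-1$, put
$$z=\begin{cases}1,& S=0,\ T\le B-1,\\[3pt] S+\dfrac{(T-S+1)^+}{B-S},& S\ge1,\ T\le B-1,\\[8pt] \min\{B,\ S+T-B+2\},& T\ge B.\end{cases} \tag{5}$$
In all cases, put
$$s=\min\Big\{(K-1)z,\ \ Tz+\max\{B,\ K-B+S(B-1)\}\Big\}. \tag{6}$$

**Theorem 1.** *For cyclic association, $R_Z^\circ=z/B$. The tuple $(1,\,1/B,\,z/B,\,s/B)$ is achieved by a linear scheme.*

**Theorem 2.** *Consider cyclic association with $K\ge S+B+BT/(B-1)$, and let $m=(\min\{B-S,\,T-B+2\})^+$. Then*
$$\frac{s-\binom m2}{B}\le R_{Z_\Sigma}^\circ\le\frac sB.$$
*In particular, $R_{Z_\Sigma}^\circ=s/B$ if $T\le B-1$ or $S\ge B-1$.*

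**Theorem 3.** *Consider cyclic association. Suppose that $S=0$ and $T\le B-1$, or that $T<\min\{S,B\}$ and $S\le K-2B$. Then*
$$\mathcal R^*=\{R_X\ge1,\ \ R_Y\ge1/B,\ \ R_Z\ge z/B,\ \ R_{Z_\Sigma}\ge s/B\}.$$

**Theorem 4.** *For every $B$-regular association with $K\ge6T+2(S+1)B$, we have $R_Z^\circ=z^*/B$, where*
$$z^*=\max\Big\{1,\ \max_{(\mathcal S,\mathcal T)}\ \max_{\emptyset\ne\mathcal A\subsetneq\mathcal H}\frac{e(\mathcal A)}{|\mathcal A|}\Big\}.$$

**Theorem 5.** *Let $d=S+\lfloor T/(B-1)\rfloor$. Every scheme on every $B$-regular association has $R_Z\ge\min\{d/B,1\}$, whatever its communication rates. Suppose further that $d\ge2$, that $K\ge6T+2(S+1)B$, and that the user–relay graph has girth at least $4T+2SB$. Then $R_Z^\circ=\min\{d/B,1\}$.*

Table I lists the values of $z=BR_Z^\circ$ for cyclic association with $B=4$.

**Table I.**

| | $T=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
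|---|---|---|---|---|---|---|---|
| $S=0$ | 1 | 1 | 1 | 1 | 2 | 3 | 4 |
| $S=1$ | 1 | 4/3 | 5/3 | 2 | 3 | 4 | 4 |
| $S=2$ | 2 | 2 | 5/2 | 3 | 4 | 4 | 4 |
| $S=3$ | 3 | 3 | 3 | 4 | 4 | 4 | 4 |

The theorems have the following consequences.

1. *How far the rates of [1] extend.* The triple $(R_X,R_Y,R_Z)=(1,1/B,1/B)$ remains achievable in exactly two situations: $S=0$ with $T\le B-1$, and $S=1$ with $T=0$. In the first, the optimal source key rate is $\max\{1,K/B-1\}+T/B$.

2. *Fractional key sizes.* For $1\le S\le T\le B-2$, the optimal key is not a whole number of link messages long. The input length $L=B$ used in [1] is then too short to attain the optimum.

3. *Source key efficiency.* The gap in Theorem 2 is at most $(B-1)/2$, for any $K$ and $T$. Its two bounds are also within a factor $4/3$, since for $m\ge1$ we have $s\ge Tz\ge(B+m-2)m\ge4\binom m2$.

4. *Impact of the association.* Let $S=0$ and $B\ge3$. At $T=2B-2$, cyclic association requires $R_Z=1$, whereas large girth allows $R_Z=2/B$. Keys shorter than the input exist for some $B$-regular association if and only if $T<B(B-1)$.

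## IV. Examples

**Example 1 (An explicit scheme for $S=0$ and $T\le B-1$).** Suppose that $\mathbb F_q$ contains a primitive $K$-th root of unity $\omega$. Let $L=B$, and write $W_k=(W_k^{(0)},\dots,W_k^{(B-1)})$. Here $s=\max\{B,K-B\}+T\le K-1$. From independent uniform symbols $N_1,\dots,N_s$, form the keys
$$Z_k=\sum_{r=1}^sN_r\omega^{rk}.$$
Let $g(x)=\prod_{j=1}^{B-1}(x-\omega^j)$. User $k$ interpolates the polynomial $w_k$ of degree less than $B$ with $\omega^{jk}w_k(\omega^j)=W_k^{(j)}$ for $j\in[0:B-1]$. It sends the coefficient of $x^r$ in $w_k(x)+Z_kg(x)$ to Relay $k+r$. Each relay adds what it receives. With $\zeta(x)=\sum_kZ_kx^k$, the server obtains
$$Y(x)=\sum_iY_ix^i\equiv\sum_kx^kw_k(x)+\zeta(x)g(x)\pmod{x^K-1}.$$

*Input sum recovery.* Since $\zeta(1)=0$, the product $\zeta g$ vanishes at $\omega^0,\dots,\omega^{B-1}$. The values of $Y$ at these points form $W_\Sigma$.

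*Server security.* Each remaining value $Y(\omega^j)$, $j\in[B:K-1]$, is masked by $Kg(\omega^j)N_{K-j}$, a nonzero multiple of $N_{K-j}$. The symbols $N_1,\dots,N_{K-B}$ are independent of any $T$ keys, because the next $T$ symbols enter these keys through an invertible Vandermonde-type matrix.

*Relay security.* Any $B+T\le s$ keys are independent and uniform. All $B$ coefficients of $g$ are nonzero by the BCH bound.

For $T=0$, this attains the rates of [1] under the sole condition $K\mid q-1$. The sufficient field size given in [1, Lemma 1] for $2\le B\le K/2$ exceeds $\binom KB$. ◊

**Example 2 (Two attacks for $B=3$).** At optimal communication, each message carries $L/3$ symbols.

Let $S=0$ and $T=3$, and let Users $0,1,3$ collude. Then $Y_2$ and $Y_3$ depend on no honest user except User 2. The key $Z_2$ must mask both messages, so $R_Z\ge2/3$.

Now let $S=T=1$, and let User 0 and Relay 3 collude. Users 1 and 2 expose $X_{1,3}$, $X_{2,3}$ and $Y_2$. Two keys must mask three messages, so $R_Z\ge1/2$.

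Section VI makes these arguments rigorous. Both bounds are tight by Theorem 1. ◊

## V. General Scheme

The scheme has two parameters, measured in units of $L/B$. The first, $z$, is the key length. The second, $b$, is the part of the decoder output on which each user's mask vanishes by itself. On the rest of the output, the masks of different users cancel.

**Proposition 1.** *Consider a $B$-regular association. Let $z$ and $b$ be any rational numbers with*
$$z\ge1,\qquad 0\le b\le B-z,\qquad z(K-T-B)\ge B-b. \tag{7}$$
*Suppose that for every coalition with $|\mathcal S|=S$, and every partition of $\mathcal H$ into a possibly empty set $\mathcal A_0$ and $p\ge0$ nonempty sets $\mathcal A_1,\dots,\mathcal A_p$,*
$$z|\mathcal A_0|+\sum_{j=1}^p\big(v(\mathcal A_j)-b\big)\ge v(\mathcal H)-b. \tag{8}$$
*Then $(1,1/B,z/B,s/B)$ is achievable, where $s$ is given by (6) for this $z$.*

Sections V-A to V-D prove the proposition. It suffices to check server security for $|\mathcal S|=S$, since the view for a smaller set is a function of the view for a larger one.

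### A. Message and Key Generation

We work over a finite extension $\mathbb F$ of $\mathbb F_q$. A symbol of $\mathbb F$ is a block of symbols of $\mathbb F_q$ with the same addition, so the rates are unaffected. Choose $n$ so that $nz$ and $nb$ are integers, and let $W_k\in\mathbb F^{nB}$.

Each relay owns $n$ coordinates of $\Omega=[0:K-1]\times[1:n]$. User $k$ can write on $\Omega_k=\mathcal B_k\times[1:n]$. For distinct elements $\theta_u\in\mathbb F$, $u\in\Omega$, define the decoder $\mathbf D:\mathbb F^\Omega\to\mathbb F^{nB}$ by
$$(\mathbf Dx)_r=\sum_{u\in\Omega}\theta_u^r\,x_u,\qquad r\in[0:nB-1].$$
Its restriction $\mathbf D_k$ to $\mathbb F^{\Omega_k}$ is an invertible Vandermonde matrix.

Let $\mathcal M\subseteq\mathbb F^{nB}$ consist of the vectors whose first $nb$ entries are zero. User $k$ has a matrix $\mathbf G_k$ with $nz$ columns, all in $\mathcal M$. The keys $Z_k\in\mathbb F^{nz}$ are jointly uniform on
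$$\mathcal K=\Big\{(Z_k)_k:\ \sum_k\mathbf G_kZ_k=0\Big\}.$$
User $k$ computes
$$X_k=\mathbf D_k^{-1}(W_k+\mathbf G_kZ_k)\in\mathbb F^{\Omega_k}$$
and sends each relay its $n$ coordinates. The relays add what they receive. The server thus obtains $Y=\sum_kX_k$, and $\mathbf DY=W_\Sigma$. The first three rates are $(1,1/B,z/B)$.

### B. Proof of Security

For a coalition, let $\Phi$ be the linear map that takes $(X_k)_{k\in\mathcal H}$ to its contribution to the $v(\mathcal H)$ messages touched by $\mathcal H$. Define
$$\Psi(Z_{\mathcal H})=\Phi\big((\mathbf D_k^{-1}\mathbf G_kZ_k)_{k\in\mathcal H}\big)$$
on all of $(\mathbb F^{nz})^{\mathcal H}$. We need three rank conditions.

- **(P1)** For every coalition with $|\mathcal S|=S$, the map $\Psi$ has rank at least $n(v(\mathcal H)-b)$.
- **(P2)** The columns of the matrices $\mathbf G_k$ of any $K-T-B$ users span $\mathcal M$.
- **(P3)** For each $i\in\mathcal B_k$, the $n$ rows of $\mathbf D_k^{-1}\mathbf G_k$ belonging to Relay $i$ are independent.

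*Server security.* The value $\Phi(X_{\mathcal H})$ determines $\sum_{k\in\mathcal H}X_k$. Hence
$$\mathbf D\sum_{k\in\mathcal H}X_k=\Delta(\Phi(X_{\mathcal H}))$$
for a linear map $\Delta$ from $\mathbb F^{nv(\mathcal H)}$ onto $\mathbb F^{nB}$. The image of $\Psi$ lies in $\Delta^{-1}(\mathcal M)$, which has dimension $n(v(\mathcal H)-b)$. By (P1), the two spaces are equal.

Condition on $W$ and $Z_{\mathcal T}$, and put $c=-\sum_{k\in\mathcal T}\mathbf G_kZ_k\in\mathcal M$. The honest keys are uniform subject to $\Delta(\Psi(Z_{\mathcal H}))=c$. Therefore $\Psi(Z_{\mathcal H})$ is uniform on $\Delta^{-1}(c)$, and $\Phi(X_{\mathcal H})$ is uniform on
$$\Delta^{-1}\Big(c+\sum_{k\in\mathcal H}W_k\Big).$$
This distribution depends only on $(W_\Sigma,C_{\mathcal T})$. The view is a function of $\Phi(X_{\mathcal H})$ and $C_{\mathcal T}$, so (2) holds.

*Relay security.* By (P2), the keys of any $T+B$ users are independent and uniform. By (P3), the messages that a relay receives from honest users are therefore independent and uniform given $(W,Z_{\mathcal T})$. This proves (3).

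### C. Existence of the Coefficients

We use the GM-MDS theorem in the following form.

**Lemma 1** ([15]; [16, Theorem 2]). *Let $\Gamma_1,\dots,\Gamma_\kappa$ be subsets of a set of $N$ coordinates, such that the union of any $r\ge1$ of them has at least $N-\kappa+r$ elements. Over any finite field of size at least $N+\kappa-1$, there are $N$ distinct evaluation points for which the Reed–Solomon code of dimension $\kappa$ has a basis whose $j$-th vector is supported in $\Gamma_j$.*

Treat the $\theta_u$ and the free entries of the $\mathbf G_k$ as variables. Each instance of (P1)–(P3) asks that some minor be nonzero. The minors are rational functions whose denominators are products of differences $\theta_u-\theta_{u'}$.

It is enough to satisfy each instance separately over $\overline{\mathbb F}_q$. The finitely many minors so obtained are then nonzero functions. They are simultaneously nonzero at some point with distinct $\theta_u$, and that point lies in a finite extension.

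For $\Gamma\subseteq\Omega$ with $|\Gamma|\ge nb$, let
$$\mathcal C(\Gamma)=\{x\in\mathbb F^\Gamma:\ \mathbf Dx\in\mathcal M\}.$$
This is the dual of a Reed–Solomon code of dimension $nb$. Up to a rescaling of coordinates, it is therefore the Reed–Solomon code of dimension $|\Gamma|-nb$ on the same points. In particular, any $|\Gamma|-nb$ coordinates of a codeword can be prescribed.

Once the $\theta_u$ are fixed, the columns of $\mathbf D_k^{-1}\mathbf G_k$ can be any $nz$ vectors of $\mathcal C(\Omega_k)$. We call them the *mask vectors* of User $k$. Each instance of (P2) can be met by the last inequality of (7). Each instance of (P3) can be met because $n\le nz\le|\Omega_k|-nb$.

For (P1), fix a coalition and put $\sigma_k=|\mathcal B_k\cap\mathcal S|$. Applying (8) with $\mathcal A_0=\{k\}$ and $\mathcal A_1=\mathcal H\setminus\{k\}$ gives $\sigma_k\le z$ for $k\in\mathcal H$. For nonempty $\mathcal A\subseteq\mathcal H$, put
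$$\Gamma_{\mathcal A}=(\mathcal B_{\mathcal A}\setminus\mathcal S)\times[1:n],\qquad \rho(\mathcal A)=|\Gamma_{\mathcal A}|-nb\ge n(B-z-b)\ge0.$$
Choose a coordinatewise maximal integer vector $(\mu_k)_{k\in\mathcal H}$ subject to
$$0\le\mu_k\le n(z-\sigma_k),\qquad \mu(\mathcal A):=\sum_{k\in\mathcal A}\mu_k\le\rho(\mathcal A)\quad(\emptyset\ne\mathcal A\subseteq\mathcal H).$$

Call a nonempty set *tight* if $\mu(\mathcal A)=\rho(\mathcal A)$. By submodularity of $|\Gamma_{\mathcal A}|$, the union of two intersecting tight sets is tight. The maximal tight sets $\mathcal A_1,\dots,\mathcal A_p$ are therefore disjoint. By maximality of $\mu$, every user in the remaining set $\mathcal A_0$ has $\mu_k=n(z-\sigma_k)$. Now (4) and (8) give
$$\mu(\mathcal H)+n\sum_{k\in\mathcal H}\sigma_k=nz|\mathcal A_0|+n\sum_{j=1}^p\big(v(\mathcal A_j)-b\big)\ge n\big(v(\mathcal H)-b\big)=\rho(\mathcal H)+n\sum_{k\in\mathcal H}\sigma_k.$$
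Hence $\mu(\mathcal H)=\rho(\mathcal H)$. Call this number $\kappa$.

Take $\mu_k$ copies of the support $\Gamma_{\{k\}}$ for each $k\in\mathcal H$. Any $r\ge1$ of these supports cover at least $nb+r=|\Gamma_{\mathcal H}|-\kappa+r$ coordinates. By Lemma 1, we can choose the $\theta_u$ so that $\mathcal C(\Gamma_{\mathcal H})$ has a basis with these supports. (If $\kappa=0$, any distinct $\theta_u$ will do.)

Give User $k$ its $\mu_k$ basis vectors as mask vectors. Also give it $n\sigma_k$ mask vectors that restrict to the unit vectors on its coordinates at the relays of $\mathcal S$. These exist because $n\sigma_k\le|\Omega_k|-nb$. User $k$ has now received at most $nz$ vectors.

Under $\Phi$, the vectors of the first kind are independent and vanish on the observed messages $X_{k,i}$. The vectors of the second kind form an identity matrix on those messages. Thus $\Psi$ has rank at least $\kappa+n\sum_{k\in\mathcal H}\sigma_k=n(v(\mathcal H)-b)$, which is (P1).

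### D. Reduction of the Source Key

By (P2), $\dim\mathcal K=nKz-n(B-b)\le n(K-1)z$.

For each security constraint checked above, consider the linear map from $\mathcal K$ to the pair formed by $Z_{\mathcal T}$ and the honest keys' contribution to the observed messages. For a relay, its rank is at most $n(Tz+B)$. For the server, its rank is at most
$$nTz+\dim\ker\Delta\le n\big(Tz+K-B+S(B-1)\big).$$

If $\dim\mathcal K>ns$, all these ranks are at most $ns$. Over a large enough extension, a generic subspace of $\mathcal K$ of dimension $ns$ then has the same image as $\mathcal K$ under each map. Drawing the keys uniformly from this subspace preserves recovery and every distribution in (2) and (3). This proves Proposition 1. ∎

### E. Scheme for Cyclic Association

Take $z$ as in Theorem 1 and $b=B-z$. Then (7) follows from (1). Since $v(\{k\})-b=z$, each element of $\mathcal A_0$ may be treated as a part of its own. Condition (8) therefore reduces to the next lemma, which is proved in the Appendix.

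**Lemma 2.** *For cyclic association, every coalition with $|\mathcal S|=S$, and every partition of $\mathcal H$ into $p\ge2$ nonempty parts,*
$$\sum_{j=1}^pv(\mathcal A_j)-v(\mathcal H)\ge(p-1)(B-z).$$

This proves achievability in Theorems 1–3.

### F. Scheme for Regular Association

Assume $K\ge6T+2(S+1)B$. Take
$$z=z^*,\qquad b=\big(K+S(B-1)-z(K-T)\big)^+.$$
We have $1\le z\le B$, and the last inequality of (7) holds because $K-T-B\ge B$.

Fix $\mathcal S$ of size $S$ and put $f(\mathcal A)=v(\mathcal A)-z|\mathcal A|$. For every coalition with this $\mathcal S$, the definitions of $z^*$ and $b$ give
$$f(\mathcal A)\ge f(\mathcal H)\quad(\emptyset\ne\mathcal A\subseteq\mathcal H),\qquad f(\mathcal H)\le b. \tag{9}$$
Condition (8) reads $\sum_{j=1}^p(f(\mathcal A_j)-b)\ge f(\mathcal H)-b$. For $p=0$ it follows from (9). For $b=0$ and $p\ge1$ it follows from (9) and the subadditivity of $f$.

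Now let $b>0$. We claim that $f(\mathcal A)\ge b$ whenever $1\le|\mathcal A|\le K/2$.

By König's theorem, the user–relay graph has two edge-disjoint perfect matchings. Join the two users matched to each relay. The resulting graph on the users has maximum degree at most two, so it has a proper 3-coloring. No set $\mathcal U_i$ is monochromatic under this coloring.

At least $K/2-SB\ge3T$ users lie outside $\mathcal A$ and have no relay in $\mathcal S$. Choose $T$ of them of the same color as colluders. Every relay keeps an honest user, and the relays of $\mathcal S$ have only honest users. The resulting honest set $\mathcal H'\supseteq\mathcal A$ thus has $f(\mathcal H')=b$, and the claim follows from (9).

Applied to a singleton, the claim gives $b\le B-z$, so (7) holds. In any partition, at most one part has more than $K/2$ users. By (9), that part contributes at least $f(\mathcal H)-b$, which is nonpositive. All other parts contribute at least zero. Hence (8) holds, and achievability in Theorem 4 follows.

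## VI. Converse: Lower Bounds on the Key Rates

Let $E_k$ consist of all keys and all inputs other than $W_k$. It determines every message not touched by User $k$. It also determines $C_{\mathcal T}$ if $k\notin\mathcal T$.

We use Shearer's inequality [19]: if a list of subfamilies covers each member of a family of random variables at least $c$ times, then their entropies sum to at least $c$ times the joint entropy. The same holds for conditional entropies.

The first lemma is the cut-set bound of [1, Lemma 2], adapted to our views.

**Lemma 3.** *For any set $\mathcal S$ of relays, the $B$ messages of $V_{\mathcal S}$ touched by User $k$ have joint entropy at least $L$ given $E_k$. Moreover, for each $r\in[0:B]$, some $\mathcal J\subseteq\mathcal B_k$ of size $r$ satisfies*
$$H(Y_{\mathcal J}\mid E_k)\ge rL/B. \tag{10}$$

*Proof.* These messages and $E_k$ determine the whole view, hence $W_\Sigma$, hence $W_k$. Also $H(W_k\mid E_k)=L$. For (10), take $\mathcal S=\emptyset$ and apply Shearer's inequality to all $r$-subsets of $\mathcal B_k$. ∎

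Taking $\mathcal S$ to be all relays gives $R_X\ge1$. Taking $\mathcal S=\emptyset$ gives $R_Y\ge1/B$.

**Lemma 4.** *Fix a coalition. Let $Q$ be a set of messages exposed by some $\mathcal A\subsetneq\mathcal H$, or let $Q=\{X_{k,i}\}$ and $\mathcal A=\{k\}\subseteq\mathcal H$. Then*
$$H(Z_{\mathcal A}\mid Z_{\mathcal T})\ge H(Q\mid C_{\mathcal T}). \tag{11}$$
*Moreover, for every relay $i$,*
$$H(Z_\Sigma)\ge H(Z_{\mathcal T})+\max\Big\{H(\{X_{k,i}\}_{k\in\mathcal U_i}\mid C_{\mathcal T}),\ \ H(V_{\mathcal S}\mid C_{\mathcal T})-L\Big\}. \tag{12}$$

*Proof.* Exposed messages are functions of $C_{\mathcal A\cup\mathcal T}$. This variable is independent of $W_\Sigma$, because some honest user lies outside $\mathcal A$. By (2),
$$I(Q;W\mid C_{\mathcal T})=I(Q;W_\Sigma\mid C_{\mathcal T})+I(Q;W\mid W_\Sigma,C_{\mathcal T})=0.$$
For $Q=\{X_{k,i}\}$, the same conclusion follows from (3). In both cases,
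$$H(Q\mid C_{\mathcal T})=H(Q\mid W,Z_{\mathcal T})\le H(Z_{\mathcal A}\mid Z_{\mathcal T}).$$

For any set $Q$ of messages, we have
$$H(Z_\Sigma)-H(Z_{\mathcal T})\ge H(Q\mid W,Z_{\mathcal T})=H(Q\mid C_{\mathcal T})-I(Q;W\mid C_{\mathcal T}).$$
The last term is zero for the messages received by one relay, and at most $L$ for $V_{\mathcal S}$. This gives (12). ∎

**Lemma 5.** *Suppose that $R_X\le1+\epsilon$ and $R_Y\le1/B+\epsilon$, and put $\ell=(1/B-B^3\epsilon)L$. Let $\mathcal S$ be any set of relays. If $Q$ is a set of messages of $V_{\mathcal S}$, each touched by a user outside $\mathcal T$, then $H(Q\mid C_{\mathcal T})\ge|Q|\ell$.*

*Proof.* By Lemma 3,
$$H(X_{k,i})\ge H(Y_i\mid E_k)\ge L-(B-1)(1/B+\epsilon)L=\big(1/B-(B-1)\epsilon\big)L.$$
Together with $R_X\le1+\epsilon$, this shows that every message has entropy at most $(1/B+B^2\epsilon)L$.

Apply Lemma 3 again. A message of the view touched by User $k$ has entropy at least $L-(B-1)(1/B+B^2\epsilon)L\ge\ell$ given $E_k$ and all other messages of the view. The chain rule finishes the proof. ∎

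In Sections VI-A and VI-B, we assume the hypothesis of Lemma 5 and let $\epsilon\to0$ at the end. For cyclic association, we always symmetrize as in Remark 1.

### A. Lower Bound on the Individual Key Rate

For every coalition, Lemmas 4 and 5 give
$$H(Z_{\mathcal A}\mid Z_{\mathcal T})\ge e(\mathcal A)\,\ell\quad(\mathcal A\subsetneq\mathcal H),\qquad H(Z_k\mid Z_{\mathcal T})\ge\ell\quad(k\in\mathcal H). \tag{13}$$
This proves the converse of Theorem 4. Choosing $\mathcal S\subseteq\mathcal B_k$ also gives
$$H(Z_k\mid Z_{\mathcal T})\ge\max\{1,\min\{S,B\}\}\,\ell\qquad(k\notin\mathcal T,\ |\mathcal T|\le T). \tag{14}$$

For cyclic association, (14) gives $H(Z_k)\ge z\ell$ in all but the following two cases.

*Case 1: $1\le S\le T\le B-1$.* Put $a=B-S$, and take
$$\mathcal T=[0:T-1],\qquad\mathcal A=[T:T+a-1],\qquad\mathcal S=[T+a:T+B-1].$$
Every user of $\mathcal A$ is attached to every relay of $\mathcal S$. The set $\mathcal A$ also exposes the $T-S+1$ messages $Y_i$ with $i\in[B-1:T+a-1]$. Thus $e(\mathcal A)\ge aS+T-S+1=az$.

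By rotation invariance, $\delta_t=H(Z_t\mid Z_0,\dots,Z_{t-1})$ is nonincreasing in $t$. By (13), $\delta_T+\dots+\delta_{T+a-1}\ge az\ell$. Hence
$$\delta_0\ge\dots\ge\delta_T\ge z\ell. \tag{15}$$

*Case 2: $T\ge B$ and $S\le B-1$.* Let $1\le r\le B-S$. Suppose that $k\notin\mathcal T$ and that $\mathcal T$ contains the other $B+r-2$ users of $[k-B+1:k+r-1]$. Take $\mathcal S=[k+r:k+r+S-1]$. Then $\{k\}$ exposes $Y_k,\dots,Y_{k+r-1}$ and its $S$ messages to $\mathcal S$, so
$$H(Z_k\mid Z_{\mathcal T})\ge(S+r)\ell. \tag{16}$$
The choice $r=m=\min\{B-S,T-B+2\}$ needs at most $T$ colluders, and $S+m=z$.

This completes the proof of Theorem 1. ∎

### B. Lower Bound on the Source Key Rate

Assume $K\ge S+B+BT/(B-1)$. Let $\mathcal T^*$ consist of the first $T$ nonnegative integers that are not congruent to $-1$ modulo $B$. They lie in an arc of at most $BT/(B-1)$ users, so the complementary arc has at least $S+B$ users.

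Consequently, every relay has a user outside $\mathcal T^*$, and at least $S+1$ relays have no user in $\mathcal T^*$. Choose $\mathcal S$ and the relay $i$ of (12) among the latter. Then $v(\mathcal H)=K+S(B-1)$, and Lemma 5 gives
$$H(Z_\Sigma)\ge H(Z_{\mathcal T^*})+\max\big\{B\ell,\ (K+S(B-1))\ell-L\big\}.$$
It remains to prove
$$H(Z_{\mathcal T^*})\ge\Big(Tz-\binom m2\Big)\ell. \tag{17}$$

If $T\le B-1$ or $S\ge B$, this follows from (14) or (15) by the chain rule. Otherwise we are in Case 2. Split $\mathcal T^*$ into
$$\mathcal P_1=[0:B-2],\qquad\mathcal P_2=[B:B+m-2],$$
and a remainder $\mathcal F$ of size $T-(B+m-2)$. Apply the chain rule in the order $\mathcal F,\mathcal P_1,\mathcal P_2$, increasing within each set.

- For $k\in\mathcal F\cup\mathcal P_1$, the set $(\mathcal F\cup[k-B+1:k+m-1])\setminus\{k\}$ has at most $T$ users and contains all earlier ones. By (16) with $r=m$, User $k$ contributes at least $z\ell$.
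- For $k=B-1+j\in\mathcal P_2$, use the set $(\mathcal F\cup[0:B+m-2])\setminus\{k\}$, which has $T$ users and contains all earlier ones. By (16) with $r=m-j$, User $k$ contributes at least $(z-j)\ell$.

The total loss is $\sum_{j=1}^{m-1}j\ell=\binom m2\ell$. This proves (17) and Theorem 2. ∎

### C. Lower Bounds for Arbitrary Communication Rates

We now prove the converse of Theorem 3, without using Lemma 5. In both of its cases, $T\le B-1$ and $z=\max\{1,\min\{S,B\}\}$.

*Individual keys.* Let $k\notin\mathcal T$, and take $\mathcal J$ from (10) with $r=z$. Inequality (11) applies to $Q=\{X_{k,i}\}_{i\in\mathcal J}$, with $\mathcal S=\mathcal J$ if $S\ge1$. Since $Q$ and $E_k$ determine $Y_{\mathcal J}$, we get $H(Z_k\mid Z_{\mathcal T})\ge zL/B$. Thus $R_Z\ge z/B$, and
$$H(Z_{\mathcal T})\ge TzL/B\qquad\text{whenever }|\mathcal T|=T. \tag{18}$$

*The view of a relay.* Choose $T$ colluders outside $\mathcal U_i$. Rotation invariance and Lemma 3 give
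$$H(\{X_{k,i}\}_{k\in\mathcal U_i}\mid C_{\mathcal T})\ge\sum_{k\in\mathcal U_i}H(X_{k,i}\mid E_k)=\sum_{j=0}^{B-1}H(X_{0,j}\mid E_0)\ge L. \tag{19}$$

*The view of the server.* Choose $T$ colluders in $[K-B+1:K-1]$, and let $\mathcal S=[B:B+S-1]$. By hypothesis, $\mathcal S$ is disjoint from $\mathcal B_0$ and $\mathcal B_{K-B}$, and it serves only honest users.

Write $X_{\mathcal S}$ for the messages received by $\mathcal S$. Put $\xi_k=H(X_{\mathcal S}\mid E_k)$ and $\xi=\sum_k\xi_k$. The sets $(\mathcal S-k)\cap\mathcal B_0$ cover each element of $\mathcal B_0$ exactly $S$ times. The chain rule, rotation invariance and Shearer's inequality therefore give
$$H(X_{\mathcal S}\mid C_{\mathcal T})\ge\xi\ge SL.$$

For $i\in[0:K-1]$, $k\in[0:K-B]$ and $j\in[0:B-1]$, define
$$y_i=H(Y_i\mid Y_{[0:i-1]},X_{\mathcal S},C_{\mathcal T}),\qquad x_{k,j}=H(Y_{k+j}\mid Y_{[k:k+j-1]},X_{\mathcal S},E_k).$$
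For these $k$, the set $\mathcal B_k$ does not wrap around, so $y_{k+j}\ge x_{k,j}$. Lemma 3 gives $\sum_jx_{k,j}\ge L-\xi_k$. Each of $E_0$ and $E_{K-B}$ determines $X_{\mathcal S}$. Hence $\xi_0=0$, and $x_{0,j}=x_{K-B,j}$ by rotation invariance.

Counting each $y_i$ exactly $B$ times, we obtain
$$\begin{aligned}B\sum_iy_i&=\sum_{k=0}^{K-B}\sum_{j=0}^{B-1}y_{k+j}+\sum_{j=0}^{B-1}\big((B-1-j)\,y_j+j\,y_{K-B+j}\big)\\&\ge(K-B+1)L-\xi+(B-1)\sum_jx_{0,j}\\&\ge KL-\xi.\end{aligned}$$
Therefore
$$H(V_{\mathcal S}\mid C_{\mathcal T})\ge\xi+\frac{KL-\xi}{B}\ge\frac{K+S(B-1)}{B}\,L. \tag{20}$$

Substituting (18)–(20) into (12) gives $R_{Z_\Sigma}\ge s/B$. This proves Theorem 3. ∎

## VII. Discussion: The Best Association Against Collusion

Cyclic association is vulnerable because the relays of one user serve nearly the same users. Once the $2B-2$ users who share a relay with User $k$ collude, all of $Y_{\mathcal B_k}$ is exposed. Lemmas 3 and 4 then force $R_Z\ge1$, whatever the communication rates.

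In a graph of large girth, each exposed relay of User $k$ costs $B-1$ new colluders. Theorem 5 says that this is the best one can do.

*Proof of Theorem 5.* Take $\mathcal J\subseteq\mathcal B_k$ from (10) with $r=\min\{d,B\}$. Corrupt $\min\{S,r\}$ relays of $\mathcal J$. At most $\lfloor T/(B-1)\rfloor$ relays of $\mathcal J$ remain, so we can corrupt all their users except $k$. The messages exposed by $\{k\}$, together with $E_k$, determine $Y_{\mathcal J}$. By (11), $H(Z_k)\ge rL/B$.

For the second statement, we always have $e(\mathcal A)\le B|\mathcal A|$. By Theorem 4, it suffices to show that $e(\mathcal A)\le da$, where $a=|\mathcal A|\ge1$.

Write $e(\mathcal A)=\lambda+|\mathcal I|$. Here $\lambda$ counts the links between $\mathcal A$ and $\mathcal S$, and $\mathcal I$ is the set of relays whose message $Y_i$ is exposed. All users of these relays lie in $\mathcal A\cup\mathcal T$. Regularity gives $\lambda\le SB$ and $|\mathcal I|\le a+T$. If $a\ge T+SB$, it follows that $e(\mathcal A)\le2a\le da$.

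If $a<T+SB$, then $|\mathcal A\cup\mathcal T|<2T+SB$. By the girth assumption, these users and their relays form a forest. Counting edges gives
$$\lambda\le a+S-1,\qquad B|\mathcal I|\le a+T+|\mathcal I|-1.$$
The second inequality implies $|\mathcal I|\le\lfloor T/(B-1)\rfloor+a-1$. Hence $e(\mathcal A)\le d+2(a-1)\le da$. ∎

Associations that satisfy the hypotheses exist for every $B$. Erdős and Sachs [20] proved that $B$-regular graphs of arbitrarily large girth exist, and one may take disjoint copies of a bipartite double cover.

## VIII. Conclusion

For cyclic HSA with $B\ge2$ and $T\le K-B-1$, we determined the individual key rate at optimal communication when the server colludes with $S$ relays and $T$ users. Without colluding relays, the key saving found in [1] survives intact against $B-1$ users and disappears at $2B-2$ users. On every sufficiently large regular network, the individual key rate at optimal communication is determined by counting exposed messages.

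Three questions remain open:

1. The source key rate for $T\ge B$ and $S\le B-2$ is known only up to the gap in Theorem 2.
2. Outside the ranges of Theorem 3, we have not characterized how additional communication trades against key size.
3. The range $T\ge K-B$, where a single relay may serve all honest users, is not treated here.

## Appendix: Proof of Lemma 2

Put $b=B-z$. By (4), the quantity to be bounded is
$$\Lambda=\sum_{j=1}^p|\mathcal B_{\mathcal A_j}\setminus\mathcal S|-|\mathcal B_{\mathcal H}\setminus\mathcal S|.$$
Clearly $\Lambda\ge0$, so we may assume $z<B$. Then $S\le B-1$ and $b\le B-S$.

If some $\mathcal B_{\mathcal A_j}$ contains all relays, its term cancels the last term, and $\Lambda\ge(p-1)(B-S)\ge(p-1)b$. Assume from now on that this does not happen.

For a part $\mathcal A$, we have $|\mathcal B_{\mathcal A}|=\sum_{k\in\mathcal A}\min\{B,\gamma_k\}$, where $\gamma_k\in[1:K]$ is the forward distance from $k$ to the next element of $\mathcal A$. Some $\gamma_k$ exceeds $B$. Hence $|\mathcal B_{\mathcal A}|\ge|\mathcal A|+B-1$, with equality only if $\mathcal A$ is an arc. It follows that
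$$|\mathcal B_{\mathcal A}\setminus\mathcal S|\ge|\mathcal A|+B-S-1.$$
Call the part *extremal* if equality holds here. An extremal part is an arc with $\mathcal S\subseteq\mathcal B_{\mathcal A}$.

Let $t\le p$ be the number of extremal parts. Since $|\mathcal H|\ge K-T$ and $|\mathcal B_{\mathcal H}\setminus\mathcal S|\le K-S$,
$$\Lambda\ge(p-1)(B-S)+B-T-t\ge(p-1)(B-S-1)+B-1-T. \tag{21}$$

If $S=0$ and $T\le B-1$, the right side is at least $(p-1)(B-1)=(p-1)b$. If $T\ge B$, it is at least $(p-1)(2B-2-S-T)=(p-1)b$.

It remains to treat $S\ge1$ and $T\le B-1$. If $t\le B-T$, the first inequality of (21) suffices. Suppose that $t\ge B-T+1$. We claim that
$$t\le B-S+1. \tag{22}$$
Granting this, we have $T\ge S$ and
$$t-B+T=(t-1)-(B-1-T)\le(t-1)\Big(1-\frac{B-1-T}{B-S}\Big)\le(p-1)\frac{T-S+1}{B-S}.$$
The first inequality of (21) then gives $\Lambda\ge(p-1)b$.

*Proof of (22).* The claim is immediate for $t\le2$, so let $t\ge3$. List the extremal arcs in cyclic order as $\mathcal A_1,\dots,\mathcal A_t$, with first elements $a_1,\dots,a_t$ and subscripts read modulo $t$. Let $d_j$ be the forward distance from $a_{j-1}$ to $a_j$. Then $\sum_jd_j=K$ and $d_{j+1}\ge|\mathcal A_j|$.

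The relays outside $\mathcal B_{\mathcal A_j}$ are the $c_j=K-B+1-|\mathcal A_j|\ge1$ relays immediately before $a_j$. None of them lies in $\mathcal S$. Counting such relays within the disjoint arcs from $a_{j-1}$ to $a_j-1$ gives
$$K-S\ge\sum_{j=1}^t\min\{c_j,d_j\}.$$
Since $S\ge1$, some index has $c_j<d_j$.

Suppose first that some other index has $d_j\le c_j$. Then there is a $j$ with $c_j<d_j$ and $d_{j+1}\le c_{j+1}$. These two terms sum to at least $c_j+|\mathcal A_j|=K-B+1$, and every other term is at least one. Thus $K-S\ge K-B+t-1$, which is (22).

Otherwise $c_j<d_j$ for all $j$, and $K-S\ge\sum_jc_j\ge t(K-B+1)-K$. We have $K-B+1\ge T+2$, $t\ge3$ and $T\ge B-t+1$. Therefore
$$S\le2B-2-(t-2)(K-B+1)\le2B+2-2t-T\le B+1-t.$$
This is again (22). ∎
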